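\documentclass[11pt,reqno]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\step}[2]{\par\smallskip\textbf{Step #1. #2}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A jump rule for mean-variance regular-singular equilibria\\ under vanishing noise}
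\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that mean-variance equilibria with an irreversible control can be discontinuous at zero noise, and computes their limit. We study the intrapersonal game for a regular-singular problem with finite capacity and dynamics affine in the exposure. Decisions are taken every $h$ units of time, cover is sold in small lots, and its price depends on a Brownian factor of volatility $\eps$. Delaying a purchase is assumed to raise its net cost and not to increase the exposure it removes. Let $\eps$, $h$ and the lot size vanish. If $\eps^2/h\to0$, the equilibrium value converges to the deterministic optimum. If $\eps^2/h\to\infty$, then from every nondegenerate state the control jumps to the largest level whose extra cost over each lower feasible level is at most the risk aversion times the squared difference of the mean exposures. This holds for arbitrary smooth dependence on the level when the intercept and slope of the price are both noisy. It also holds for convex or nonincreasing marginal cost when a single factor can make all cover profitable. In the reinsurance model of Liang, Luo and Zhang, under conditions on the premium trend and the mean reversion, we recover their solution in the convex regime and exhibit purchases at a sure loss under a proportional premium. For indivisible cover and one factor, we also determine the free boundary at the critical scaling $h\asymp\eps^2$.
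\end{abstract}

\section{Introduction}
The variance has no tower property, so a dynamic mean-variance (MV) problem does not obey Bellman's principle. Following \citet{strotz}, one regards the decision maker at different dates as different players and looks for a subgame-perfect equilibrium. In continuous time this leads to an extended HJB system \citep{bc,bkm}. Its explicit solutions usually come from an ansatz that is affine in the state.

For singular controls, \citet{lly} introduced equilibrium control laws under non-exponential discounting. \citet{blr} enlarged the class of strategies, and \citet{jll} added a regular control. Our starting point is \citet{llz}, hereafter LLZ, who treat regular-singular control under the MV criterion with coefficients that depend on the level of the singular control. They solve a reinsurance model with a deterministic premium. There the affine ansatz amounts to buying cover at once, up to the level that minimizes a deterministic cost $F$.

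The regular control contributes a concave term to $F$, because it is optimized separately at each level of cover. LLZ assume that the premium is steep enough to outweigh this term. A proportional premium is not, and then the optimal purchase is all or nothing. We ask what the game does in that case, and whether the affine solution survives when the premium is slightly unpredictable. We work with the game in which decisions are taken every $h$ units of time and cover is sold in finitely many lots. With a fixed tie-breaking rule it has exactly one equilibrium, so no ansatz or regularity hypothesis on the solution is needed. Throughout, we assume that delay raises the net cost of a purchase, which corresponds to the ``now or never'' regime of LLZ. The contributions are as follows.

First, we identify the limit when the noise $\eps$ vanishes and decisions are frequent, $h\ll\eps^2$. Let $D(k)$ be the expected terminal exposure removed by holding level $k$, and suppose that a later purchase removes no more than an earlier one. From a nondegenerate state with level $y$, the equilibrium jumps to
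\begin{equation}\label{rule}
K=\max\bigl\{k\ge y:\ F(k)-F(v)\le\gamma\,(D(k)-D(v))^2\ \text{ for all }v\in[y,k]\bigr\},
\end{equation}
where $\gamma$ is the risk aversion (Theorem~\ref{main}). No shape restriction on $F$ is needed if both the intercept and the slope of the price are noisy. One factor suffices if the marginal cost is convex or nonincreasing and the factor can make all cover profitable. The limiting purchase is deterministic, but it need not minimize $F$. Thus the variance penalty causes a loss of order one after the risk responsible for it has disappeared.

Second, the scaling $h\asymp\eps^2$ is the exact threshold (Theorem~\ref{threshold}). If $\eps^2/h\to0$, the value converges to the minimum of $F$. If $\eps^2/h$ has any positive limit, and later purchases remove no more exposure, this fails near every transversal break-even state. For indivisible cover and one factor, Theorem~\ref{front} gives the limiting free boundary at the critical scaling.

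Finally, we apply these results to the model of LLZ, under a condition on the premium trend. When their convexity condition holds, their solution is the limit for every scaling. For a proportional premium, in an explicit parameter range, an insurer who decides frequently buys the whole capacity as soon as the \emph{last} unit is worth its price. Minimizing $F$ would require the \emph{average} unit to be worth its price (Theorem~\ref{reins}).

The closest earlier results concern either discretization or stopping. \citet{cz} proves convergence of discrete MV portfolio equilibria, and \citet{des} proves first-order convergence for smooth, uniformly elliptic regular control problems. \citet{bwz} show that binomial approximations can miss the value of a stopping problem under non-exponential discounting. For MV stopping, \citet{cl} give local equilibrium conditions, and \citet{dz} formally derive a variational inequality whose obstacle contains the squared jump of the mean. That correction is the two-level, fixed-noise antecedent of the quadratic term in \eqref{rule}. To our knowledge, the zero-noise limit, the rule for a divisible control and the threshold are new.

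Several ideas in the proofs are borrowed. Freezing the mean in the variance is the embedding of \citet{zl}. The levels in \eqref{rule} are a one-sided version of the personal equilibria of \citet{kr}, and we reach the largest by a monotone iteration as in \citet{mr}. Selection by small shocks spreading from remote states is known in coordination games \citep{cvd,fp}.

Section~\ref{model} sets up the game. Section~\ref{suff} shows that $K=y$ is sufficient for waiting, and Section~\ref{nec} shows that it is necessary in the situations described above. Section~\ref{app} contains the applications.

\section{Model}\label{model}
\subsection{Problem Setting}
Let $B$ and $B'$ be independent Brownian motions of dimensions $1$ and $\nu$. The regular control $\pi$ takes values in a compact set $U$. The singular control $\xi$ is nondecreasing with values in $[0,m]$. Starting from $(X_{t-},Z_t,\xi_{t-})=(x,z,y)$, the factor $Z$ and the exposure $X$ follow
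\begin{equation}\label{sde}
\mathrm dZ_s=\eps\dd B'_s,\qquad
\mathrm dX_s=[\mu(s,\xi_s,\pi_s)-bX_s]\dd s+\sigma(s,\xi_s,\pi_s)\dd B_s+\beta_s^{-1}\psi\cdot\mathrm dZ_s-\mathrm d\xi_s .
\end{equation}
Here $\beta_s=e^{-b(T-s)}$, $b\ge0$, $\psi\in\R^\nu$, and $\mu,\sigma$ are continuous. The claim volatility $\sigma$ is not assumed small. For $\gamma>0$, the cost is
\[
J=\E X_T+\gamma\Var X_T+\E\int_t^T p(s,Z_s,\xi_{s-})\circ\mathrm d\xi_s .
\]
As in LLZ, a jump from $v$ to $v'$ at time $s$ costs $\int_v^{v'}p(s,Z_s,w)\dd w$. Their weight and discount factor are absorbed in the continuous price $p$.

We assume that
\[
H(t,y)=\min_{u\in U}\{\beta_t\mu(t,y,u)+\gamma\beta_t^2\sigma^2(t,y,u)\}
\]
has a unique minimizer $\pi^*(t,y)$, and set
\[
F(t,z,y)=\int_0^yp(t,z,w)\dd w-\beta_ty+\int_t^TH(s,y)\dd s,\qquad
D(t,y)=\beta_ty-\int_t^T\beta_s\mu(s,y,\pi^*(s,y))\dd s .
\]
Moving from $y$ to $k$ at time $t$ and staying there changes $J$ by $F(t,z,k)-F(t,z,y)$. It lowers $\E X_T$ by $D(t,k)-D(t,y)$. Write $f=F_y$ and $d=D_y$. We omit the arguments $(t,z)$ when they are fixed. The first assumption below is in force throughout, and the second only where stated.

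\begin{assumption}\label{A1}
The function $f$ is $C^1$, has at most linear growth in $z$, and satisfies $f_t\ge\delta>0$. The function $d$ is continuous, positive and $\Lambda$-Lipschitz in $t$ for some $\Lambda>0$.
\end{assumption}
\begin{assumption}\label{A2}
The function $d$ is nonincreasing in $t$.
\end{assumption}

\subsection{Control Laws and Equilibrium}
Fix dates $t_j=jh$, $0\le j\le N=T/h$, and a finite set of levels $\Yc\subset[0,m]$ containing $0$ and $m$. The self at date $t_j$ observes $(x,z,y)$. It chooses a level $v\in\Yc\cap[y,m]$ and a deterministic Borel regular control on $[t_j,t_{j+1})$. A \emph{control law} specifies these choices measurably at every date and state.

\begin{definition}
A control law is an \emph{equilibrium} if each prescribed choice minimizes $J$, given that all later selves follow the law. As in LLZ, ties are resolved in favor of the largest level.
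\end{definition}

For a path $\xi$ started from $y$ at time $t$, let $\tau(w)$ be the first time at which $\xi\ge w$. Define its net cost, exposure reduction and delay by
\[
L=\int_y^{\xi_T}f(\tau(w),Z_{\tau(w)},w)\dd w,\quad
R=\int_y^{\xi_T}d(\tau(w),w)\dd w,\quad
S=\int_y^{\xi_T}(\tau(w)-t)\dd w .
\]
Put
\begin{equation}\label{W}
W=\E L+\gamma\Var R-2\gamma\Cov(R,\psi\cdot Z_T),\qquad r=\E R .
\end{equation}
We write $W_j(z,y)$ and $r_j(z,y)$ for these quantities along the equilibrium path from $(t_j,z,y)$. A tilde indicates that self $j$ buys nothing and all later selves follow the equilibrium.

\begin{proposition}\label{red}
There is a unique equilibrium, up to changes of the regular control on null sets of times. Its regular control is $\pi^*(s,\xi_s)$. Self $j$ moves to the largest minimizer $\Xi_j(z,y)$ of $F(t_j,z,v)+\wt W_j(z,v)$ over $v\in\Yc\cap[y,m]$. The equilibrium value is
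\[
\beta_{t_j}x+\int_{t_j}^TH(s,y)\dd s+\gamma|\psi|^2\eps^2(T-t_j)+W_j(z,y).
\]
The map $\Xi_j(z,\cdot)$ is nondecreasing, and
\begin{equation}\label{dev}
W_j(z,y)\le\wt W_j(z,y),\qquad
W_j(z,y)\le F(t_j,z,v)-F(t_j,z,y)+W_j(z,v)\quad(v\ge y).
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

Monotonicity of $\Xi_j$ gives an \emph{ordering of paths}: for a fixed realization of $Z$, the whole path $\xi$ can only decrease if the initial level is lowered or the first self abstains.

\subsection{The Vanishing-Noise Limit and the Jump Rule}
We consider a sequence of games with $0<\eps_n\to0$ and $h_n\to0$ such that
\[
\lambda=\lim_n\eps_n/\sqrt{h_n}\in[0,\infty]
\]
exists. Except in Section~\ref{indiv}, the mesh of $\Yc_n$ tends to zero, at an arbitrary rate. The index $n$ is often suppressed.

\begin{definition}
An \emph{approach} to $(t,z,y)$ is a sequence of initial states $(t_n,z_n,y_n)$ of the $n$th game that converges to $(t,z,y)$. The equilibria \emph{jump to $k$} from $(t,z,y)$ if $\xi_T\to k$ and $S\to0$ in probability along every approach.
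\end{definition}

Along an approach, $\sup_s|Z_s-z|\to0$ in $L^2$. Assumption~\ref{A1} therefore gives, for some constant $M$ and with errors tending to zero in $L^1$,
\begin{equation}\label{est}
\begin{gathered}
\delta S-o(1)\le L-[F(\xi_T)-F(y)]\le MS+o(1),\\
-\Lambda S-o(1)\le R-[D(\xi_T)-D(y)]\le\Lambda S+o(1),\\
W=\E L+\gamma\Var R+o(1).
\end{gathered}
\end{equation}
Under Assumption~\ref{A2}, the term $\Lambda S$ in the upper bound for $R$ can be dropped. If the equilibria jump to $k$, then $W\to F(k)-F(y)$. For comparison, when $\eps=0$ the game is a deterministic minimization, and $W$ is the minimum of $F-F(y)$ over $\Yc\cap[y,m]$.

\begin{definition}
A level $k\in[y,m]$ is \emph{self-confirming} at $(t,z,y)$ if
\begin{equation}\label{sc}
F(k)-F(v)\le\gamma(D(k)-D(v))^2\qquad\text{for all }v\in[y,k].
\end{equation}
The largest self-confirming level is denoted by $K(t,z,y)$.
\end{definition}

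Condition \eqref{sc} is closed and holds for $k=y$. Hence $K$ is well defined and upper semicontinuous in $(t,z)$. Moreover,
\begin{equation}\label{Kprop}
f(k)\le0\ \text{ for every self-confirming }k>y,\qquad K(t,z,K(t,z,y))=K(t,z,y).
\end{equation}
The first property follows by letting $v\uparrow k$. For the second, add two inequalities \eqref{sc} and use $a^2+a'^2\le(a+a')^2$ for $a,a'\ge0$.

\section{Sufficient Conditions for Waiting}\label{suff}
This section bounds the purchases from above, for every $\lambda$. The equilibrium only excludes deviations by a single self. The following lemma converts these into a comparison with the plan of never buying.

\begin{lemma}\label{tele}
Fix a game, an initial state $(t_i,z,v)$ and $\chi\in\R$. For $j\ge i$, evaluate $W_j,r_j,\wt r_j$ at $(Z_{t_j},v)$, with the level frozen at $v$. Let $\chi_j=\chi+\psi\cdot(Z_{t_j}-z)$. Then
\begin{equation}\label{key}
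W_i+\gamma(\chi-r_i)^2-\gamma\chi^2\le2\gamma\,\E\sum_{j=i}^N(r_j-\chi_j)(r_j-\wt r_j).
\end{equation}
With $d^*=\max d+2\Lambda T$, the sum $\Theta=\sum_{j\ge i}|r_j-\wt r_j|$ satisfies
\begin{equation}\label{energy}
\E\Theta\le d^*\E(\xi_T-v),\qquad\E\Theta^2\le2(d^*m)^2 .
\end{equation}
Under Assumption~\ref{A2}, $r_j\ge\wt r_j$.
\end{lemma}
\begin{proof}
Let $\E_j$ denote expectation given the history of $Z$ up to $t_j$. For the path restarted from $(t_j,Z_{t_j},v)$, \eqref{W} gives
\[
\Phi_j:=W_j+\gamma r_j^2-2\gamma\chi_jr_j=\E_j[L+\gamma R^2-2\gamma\chi_NR].
\]
Define $\wt\Phi_j$ in the same way. Then $\wt\Phi_j=\E_j\Phi_{j+1}$ for $j<N$, and $\wt\Phi_N=0$. By \eqref{dev},
\[
\Phi_j-\wt\Phi_j\le\gamma(r_j-\wt r_j)(r_j+\wt r_j-2\chi_j)\le2\gamma(r_j-\chi_j)(r_j-\wt r_j).
\]
Summing and taking expectations proves \eqref{key}.

Let $R^*=R+2\Lambda\int_v^{\xi_T}(T-\tau(w))\dd w$, and define $r^*_j,\wt r^*_j$ from $R^*$ as before. Both $R^*+R$ and $R^*-R$ have integrands that are nonnegative and nonincreasing in $\tau(w)$, so both increase with the path. The ordering of paths gives $|r_j-\wt r_j|\le a_j:=r_j^*-\wt r_j^*$. By telescoping, $\E_j\sum_{l\ge j}a_l=r_j^*\le d^*m$, and $r_i^*\le d^*\E(\xi_T-v)$. Now \eqref{energy} follows from $(\sum_ja_j)^2\le2\sum_ja_j\sum_{l\ge j}a_l$. Under Assumption~\ref{A2}, $R$ itself increases with the path.
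\end{proof}

Call a level $k$ \emph{quiet} at $(t,z)$ if $\xi_T\to k$ in probability along every approach to $(s,z,k)$, for every $s\in[t,T]$. The level $m$ is quiet. Suppose that $k$ is quiet, and take an approach to $(s,z,v)$ with $s\ge t$ and $v<k$. Then the restarted paths $\xi^{(j)}$ of Lemma~\ref{tele} satisfy
\begin{equation}\label{unif}
\max_j\E_j(\xi^{(j)}_T-k)^+\to0\quad\text{in }L^2 .
\end{equation}
Indeed, by ordering we may replace $v_n$ by levels $k_n\to k$. With probability tending to one, $Z$ stays within $|z_n-z|+\sqrt{\eps_n}$ of $z$. Over such factor values and all dates $t_j\ge t_n$, the convergence is uniform. Otherwise a subsequence of violating states would converge to some $(s',z,k)$ with $s'\ge t$, contradicting quietness.

\begin{theorem}[Upper bound]\label{upper}
Under Assumption~\ref{A2}, for every $\lambda$ and along every approach to $(t,z,y)$,
\[
(\xi_T-K)^+\to0\ \text{ in probability},\qquad\limsup W\le F(K)-F(y),\qquad K=K(t,z,y).
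\]
\end{theorem}
\begin{proof}
\step1{We pass from one quiet level to a lower one.}
Let $k$ be quiet at $(t,z)$, and put $G_s(w)=F(s,z,w)+\gamma(D(s,k)-D(s,w))^2$. Suppose that $v<k$ is the unique minimizer of $G_t$ on $[v,k]$. We show that $v$ is quiet. For $w\in[v,k]$, the difference
\[
G_s(w)-G_s(v)=\int_v^w\bigl[f(s,z,w')-2\gamma d(s,w')(D(s,k)-D(s,w'))\bigr]\dd w'
\]
is nondecreasing in $s$. So $v$ is the unique minimizer of $G_s$ on $[v,k]$ for all $s\ge t$.

Take an approach to $(s,z,v)$, and apply Lemma~\ref{tele} with $\chi=D(s,k)-D(s,v)$. Assumption~\ref{A2} and \eqref{unif} give $\max_j(r_j-\chi_j)^+\to0$ in $L^2$. Since $r_j\ge\wt r_j$, the right side of \eqref{key} is at most $o(1)$, by \eqref{energy} and the Cauchy--Schwarz inequality. Thus
\[
\E[L+\gamma(\chi-R)^2]\le\gamma\chi^2+o(1).
\]
We have $\xi_T=\xi_T\wedge k+o(1)$, and \eqref{est} gives $\chi-R\ge D(s,k)-D(s,\xi_T\wedge k)-o(1)$. Together with the lower bound on $L$, this yields $\E G_s(\xi_T\wedge k)\le G_s(v)+o(1)$. Hence $\xi_T\to v$.

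\step2{We iterate from the top.}
Set $k_0=m$. Let $k_{i+1}$ be the largest minimizer of $F(w)+\gamma(D(k_i)-D(w))^2$ on $[y,k_i]$. By Step 1 every $k_i$ is quiet. Passing to the limit in the minimizing inequality shows that $\lim_ik_i$ is self-confirming, so $\lim_ik_i\le K$. The first assertion now follows from the ordering of paths. By \eqref{Kprop}, it also gives $W\to0$ along approaches to $(t,z,K)$. The second assertion then follows from \eqref{dev}.
\end{proof}

When the marginal cost changes sign only once, from negative to positive, Assumption~\ref{A2} is not needed.

\begin{theorem}[Stability]\label{stable}
Suppose that $f(t,z,\cdot)<0$ on $[0,k)$ and $f(t,z,\cdot)>0$ on $(k,m]$, for some $k\in[0,m]$. Then, for every $\lambda$ and $y$, the equilibria jump to $y\vee k$ from $(t,z,y)$.
\end{theorem}
\begin{proof}
Let $k'$ be quiet and $v<k'$. Suppose that $f(t,z,\cdot)\ge c>2\gamma d^{*2}(k'-v)$ on $[v,k']$. Take an approach to $(s,z,v)$ with $s\ge t$. By \eqref{unif}, $0\le r_j\le d^*(k'-v)+o(1)$, where the error is uniform in $j$ and tends to zero in $L^2$. Lemma~\ref{tele} with $\chi=0$ and \eqref{est} give
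\[
c\,\E(\xi_T-v_n)\le W+o(1)\le2\gamma d^{*2}(k'-v)\,\E(\xi_T-v_n)+o(1).
\]
So $v$ is quiet. Finitely many such steps lead from $m$ to any level above $k$. By ordering, $k$ is quiet too. This settles the case $y\ge k$. For $y<k$, \eqref{dev} and \eqref{est} give $\E[F(\xi_T)+\delta S]\le F(k)+o(1)$. Since $k$ is the unique minimizer of $F$, we get $\xi_T\to k$ and $S\to0$.
\end{proof}

\section{Necessary Conditions for Waiting}\label{nec}
We now show that the bound $K$ is attained when decisions are frequent. A purchase that is very likely, but not certain, is worse than a certain one because it adds variance. A self near the purchase region therefore joins it, and the region spreads backward in time.

\begin{definition}
Fix $y$. Let $\Omega$ be the set of $(t,z)$ with $t<T$ such that $k=K(t,z,y)>y$ and
\begin{enumerate}
\item[(i)] the inequality \eqref{sc} is strict for all $v\in[y,k)$;
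\item[(ii)] $f(t,z,k)<0$ or $f_y(t,z,k)>0$.
\end{enumerate}
A state $(t,z,y)$ with $t<T$ is \emph{nondegenerate} if $K(t,z,y)=y$ or $(t,z)\in\Omega$. A point of $\Omega$ is a \emph{transversal break-even point} if the minimizers of $F$ on $[y,k]$ are exactly $y$ and $k$, $f(y)>0$, and $\nabla_zF(k)\ne\nabla_zF(y)$.
\end{definition}

Neighborhoods are taken relative to $[0,T]\times\R^\nu$.

\begin{lemma}\label{gap}
Let Assumption~\ref{A2} hold and let $(t_0,z_0)\in\Omega$. There are a compact neighborhood $O\subset\Omega$ of this point, a level $k_0$ and a number $\theta\in[0,1)$ with the following properties at every $(t,z)\in O$.
\begin{enumerate}
\item[(a)] Along any approach to $(t,z,y)$, every subsequential limit of $\Pb(\xi_T>k_0)$ lies in $[0,\theta]\cup\{1\}$. The limit is $1$ exactly when $\xi_T\to K(t,z,y)$ and $S\to0$ along that subsequence.
\item[(b)] If $K(t,z,y)$ is the unique minimizer of $F$ on $[y,K(t,z,y)]$, the equilibria jump to it.
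\end{enumerate}
At a transversal break-even point, $\theta$ can be made arbitrarily small by shrinking $O$.
\end{lemma}
\begin{proof}
\step1{We describe $K$ near $(t_0,z_0)$.}
Let $\bar k=K(t_0,z_0,y)$. By (ii) and \eqref{Kprop}, there is an interval $I=[k_0,(\bar k+\eta)\wedge m]$, with $y<k_0<\bar k$ and $\eta>0$, such that $f(k_0)<0$ and either $f<0$ on $I$ or $f_y>0$ on $I$. This persists on a small compact neighborhood $O$. There the function $k(t,z)=\max\{w\in I:f(t,z,w)\le0\}$ is continuous, and
\begin{equation}\label{near}
f<0\quad\text{on }[k_0,k(t,z)).
\end{equation}
The level $k(t_0,z_0)$ is at least $\bar k$ and, by \eqref{near}, self-confirming. So it equals $\bar k$. By (i) and compactness, after shrinking $O$ there is $c>0$ such that
\begin{equation}\label{far}
F(v)-F(k)+\gamma(D(k)-D(v))^2\ge c\qquad\text{for }v\in[y,k_0],\ (t,z)\in O,\ k=k(t,z).
\end{equation}
Thus $k(t,z)$ is self-confirming. By upper semicontinuity we may assume that $K(t,z,y)\in I$ on $O$. Then \eqref{Kprop} gives $K(t,z,y)=k(t,z)$, and $O\subset\Omega$.

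\step2{We pass to the limit in the equilibrium inequality.}
Take an approach to $(t,z,y)$ with $(t,z)\in O$. Along a subsequence, $(\xi_T,S,R,\mathbf1_{\{\xi_T\le k_0\}})$ converges in law to some $(Y,S,R,\mathbf1_A)$. Put
\[
C=F(Y)-F(k)+\delta S,\qquad Q=D(k)-D(y)-R,\qquad q=\E Q .
\]
By Theorem~\ref{upper} and \eqref{est}, $Y\in[y,k]$ and
\begin{equation}\label{lot}
\E[C+\gamma(Q-q)^2]\le0,\qquad D(k)-D(Y)\le Q\le D(k)-D(Y)+\Lambda S .
\end{equation}
Off $A$ we have $Y\ge k_0$. So $C\ge0$ by \eqref{near}, with equality only if $Y=k$ and $S=0$. On $A$ we have $Y\le k_0$. Since $0\le Q\le d^*m$, \eqref{far} gives $C+\gamma(Q-q)^2\ge c-2\gamma d^*mq$ there. Hence, with $q_0=c/(2\gamma d^*m)$,
\begin{equation}\label{qgap}
q<q_0\quad\Longrightarrow\quad\Pb(A)=0,\ \ Y=k,\ \ S=0,\ \ q=0 .
\end{equation}

\step3{We prove (a).}
By \eqref{near} and compactness, there is $M$, uniform over $O$, such that $|C|,Q\le M$ everywhere and $Q\le q_0/2+MC$ off $A$. Since $\E C\le0$, we have $\E[C;A^c]\le M\Pb(A)$. Therefore
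\[
q\le q_0/2+(M+M^2)\Pb(A).
\]
So \eqref{qgap} applies whenever $\Pb(A)<q_0/(2M+2M^2)$. This proves (a).

\step4{We prove the remaining assertions.}
If $k$ minimizes $F$ on $[y,k]$, then $C\ge0$, and \eqref{lot} forces $C=0$ and $Q=q$. This proves (b). At a break-even point it gives $Y\in\{y,k\}$, $S=0$ and a constant $Q$, so that $\Pb(A)\in\{0,1\}$. Suppose that for some $\theta'>0$ every neighborhood of such a point contained a point with a subsequential limit in $[\theta',\theta]$. A diagonal sequence would then give such a limit at the point itself, which is impossible.
\end{proof}

For $c\in[0,\infty]$, let
\begin{equation}\label{rho}
\rho(c)=\Pb(B_i<-ci\text{ for some integer }i\ge1)=1-\exp\Bigl(-\sum_{i\ge1}\frac{\Pb(B_1<-c\sqrt i)}{i}\Bigr).
\end{equation}
The equality is the identity of \citet{sp}, which states that a random walk $(\Gamma_i)$ stays nonnegative with probability $\exp(-\sum_i\Pb(\Gamma_i<0)/i)$. It shows that $\rho$ is continuous and strictly decreasing, with $\rho(0)=1$ and $\rho(\infty)=0$.

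\begin{lemma}\label{spread}
Let $P^n_j(z)\in[0,1]$ be Borel functions such that $P^n_j(Z_{t_j})$ is a supermartingale from every initial point. Let $O$ be open. Suppose that, along sequences $(t_{j_n},z_n)$ converging to a point of $O$, all subsequential limits of $P^n_{j_n}(z_n)$ lie in $[0,\theta]\cup\{1\}$. Call a point \emph{full} if all such limits there equal $1$.

Let $\omega$ be affine, with graph over $[t,t']$ contained in $O$, where $t<t'<T$. Suppose that $|\omega'|<\lambda c$ for some $c\in(0,\infty)$ with $\rho(c)>\theta$. If a neighborhood of $(t',\omega(t'))$ is full, then so is a neighborhood of $(t,\omega(t))$. The latter depends only on the former, on $O$ and on $\omega$.
\end{lemma}
\begin{proof}
Choose $w>0$ so that the tube
\[
\mathcal T=\{(s,z):(t-w)^+\le s\le t'+w,\ |z-\omega(s)|\le w\}
\]
lies in $O$ and its part with $s\ge t'$ is full. Choose $\theta'\in(\theta,\rho(c))$, an integer $i_0$ and $\eta>0$ such that
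\[
(1-\eta)\,\Pb(B_i<-ci\text{ for some }i\le i_0)>\theta'.
\]
By compactness, two statements hold for all large $n$. On $\mathcal T$, $P^n\ge\theta'$ implies $P^n>1-\eta$. On $\mathcal T\cap\{s\ge t'\}$, $P^n>1-\eta$. We extend the last inequality to all of $\mathcal T$ by backward induction on $j$.

Let $(t_j,z)\in\mathcal T$ with $t_j<t'$. Write $z-\omega(t_j)=ae$ with $a\in[0,w]$ and $|e|=1$. For a standard Gaussian random walk $(\Gamma_i)$ in $\R^\nu$,
\[
Z_{t_{j+i}}-\omega(t_{j+i})=ae+\eps\sqrt h\,V_i,\qquad V_i=\Gamma_i-i\omega'\sqrt h/\eps .
\]
There is $c'<c$ with $|\omega'|\sqrt h/\eps\le c'$ for large $n$. On the event $\{e\cdot\Gamma_i<-ci\}$,
\[
|ae+\eps\sqrt h\,V_i|^2\le a^2-2a\eps\sqrt h\,(c-c')+\eps^2h|V_i|^2 .
\]
The right side is convex in $a$. Checking $a=0$ and $a=w$ shows that it is at most $w^2$ for all $i\le i_0$, outside an event whose probability vanishes uniformly in $(j,z)$. So the process revisits $\mathcal T$ within $i_0$ steps with probability at least $\Pb(B_i<-ci\text{ for some }i\le i_0)-o(1)$. Optional stopping and the induction hypothesis give $P^n_j(z)\ge\theta'$, and hence $P^n_j(z)>1-\eta$. Since $1-\eta>\theta$, every interior point of $\mathcal T$ is full.
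\end{proof}

We use either of the following structures for the noise.
\begin{enumerate}
\item[(N1)] $\nu=1$ and $f_z>0$. Each $f(t,z,\cdot)$ is convex or nonincreasing. For each $t$ there is $z$ with $f(t,z,\cdot)<0$ on $[0,m]$.
\item[(N2)] $\nu=2$ and $p(t,z,w)=p(t,0,w)+z_1+z_2w$. The shape of $f(t,0,\cdot)$ is unrestricted.
\end{enumerate}

\begin{theorem}[Jump rule]\label{main}
Let Assumption~\ref{A2} and one of \textup{(N1)}, \textup{(N2)} hold, and let $\lambda=\infty$. From every nondegenerate state $(t,z,y)$, the equilibria jump to $K(t,z,y)$. Their values converge to
\[
\beta_tx+\int_t^TH(s,y)\dd s+F(t,z,K(t,z,y))-F(t,z,y).
\]
For fixed $t<T$ and $y$, there is at most one degenerate $z$ under \textup{(N1)}. Under \textup{(N2)}, the degenerate $z$ form a Lebesgue null set.
\end{theorem}
\begin{proof}
If $K=y$, Theorem~\ref{upper} applies. So let $(t,z)\in\Omega$ and $k=K(t,z,y)$.

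\step1{We find $z^\circ$ such that $\{t\}\times[z,z^\circ]\subset\Omega$ and $f(t,z^\circ,\cdot)<0$ on $[y,K(t,z^\circ,y))$.}
Assume (N1). Let $z'<z$ and $k'=\max\{w:f(t,z',w)\le0\}$. By \eqref{Kprop}, $f(t,z',k)<0$. The shape condition then gives $f(t,z',\cdot)<0$ on $[k,k')$, and it gives (ii) at $k'$. For $v\in[y,k)$,
\[
F(t,z',k')-F(t,z',v)<F(t,z,k)-F(t,z,v)\le\gamma(D(k')-D(v))^2 .
\]
For $v\in[k,k')$ the left side is negative. With \eqref{Kprop}, this shows that $K(t,z',y)=k'$ and $(t,z')\in\Omega$. It remains to take $z^\circ$ low enough. The argument used only $K(t,z,y)>y$, so it also shows that at most one $z$ is degenerate.

Assume (N2). Move $z$ along the ray that changes $f(w)$ into $f(w)+a(w-k)$, $a\ge0$. This lowers $f$ below $k$ and raises it above $k$, so (i) and (ii) persist at $k$. If a level $k'>k$ became self-confirming, it would satisfy \eqref{sc} on $[k,k']$ for the original $f$, contrary to \eqref{Kprop}. Thus $K=k$ along the ray. Once $a>\max_w|f_y(t,z,w)|$, the new marginal cost is negative on $[y,k)$.

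\step2{We carry the purchase from $z^\circ$ to $z$.}
By Lemma~\ref{gap}(b) and \eqref{near}, the equilibria jump to $K$ throughout a neighborhood of $(t,z^\circ)$. The set $\Omega$ is open. So for $t'>t$ close to $t$, the segment from $(t,z)$ to $(t',z^\circ)$ lies in $\Omega$ and ends inside that neighborhood. Cut it into finitely many pieces, each in the interior of a set $O$ from Lemma~\ref{gap}.

Fix levels $y_n\to y$. On a given piece, let $P^n_j(z')$ be the probability of $\{\xi_T>k_0\}$ from $(t_j,z',y_n)$. The ordering of paths gives the supermartingale property. Since $\lambda=\infty$, the speed condition of Lemma~\ref{spread} holds for every $c>0$. Apply that lemma piece by piece, starting from $(t',z^\circ)$. By Lemma~\ref{gap}(a), fullness means the same thing on every piece, namely $\xi_T\to K$ and $S\to0$. This proves the jump. The limit of the values follows from Proposition~\ref{red} and \eqref{est}.

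\step3{We bound the degenerate set under (N2).}
Fix $z_2$. Then $K$ is nonincreasing in $z_1$. For almost every $z_1$ it is continuous there and, by Sard's theorem, $f(t,z,\cdot)$ has only simple zeros. Take such a $z_1$ with $k=K>y$. As $z_1'\downarrow z_1$, the levels $k'=K(t,z',y)$ increase to $k$, and $f(t,z,k')<0$ by \eqref{Kprop}. This gives (ii), and hence $F(t,z,k)\le F(t,z,k')$ for $k'$ near $k$. Given $v\in[y,k)$, take such a $k'>v$. Then
\[
F(t,z,k)-F(t,z,v)<F(t,z',k')-F(t,z',v)\le\gamma(D(k)-D(v))^2,
\]
which is (i). Fubini's theorem completes the proof.
\end{proof}

\begin{remark}
The theorem covers the order of limits ``first $h\to0$, then $\eps\to0$''. The factor almost never comes near $z^\circ$ when $z^\circ\neq z$. That state matters only through the chain of selves who anticipate one another.
\end{remark}

\begin{theorem}[The threshold $h\asymp\eps^2$]\label{threshold}
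\textup{(1)} If $\lambda=0$, then $W\to\min_{[y,m]}F-F(y)$ along every approach to every $(t,z,y)$.

\textup{(2)} If $\lambda>0$ and Assumption~\ref{A2} holds, the equilibria jump to $K$ throughout a neighborhood of each transversal break-even point. On a nonempty open part of it, $F(K)>F(y)$.
\end{theorem}
\begin{proof}
\step1{We prove (1).}
The lower bound follows from \eqref{est}. For the upper bound, fix $c>0$ and let $v$ minimize $F(w)-3cw$ on $[y,m]$. Then $F(v)\le\min_{[y,m]}F+3cm$. By \eqref{dev} and \eqref{est}, it suffices to show that $\E(\xi_T-v_n)\to0$ along approaches to $(t,z,v)$. We may assume $v<m$.

The average of $f$ over each interval $[v,w]$ is at least $3c$, and $f$ is continuous and increasing in time. Hence there is a small ball $\mathcal B$ around $z$ with the following property for large $n$. Every path from $(t_j,z',v_n)$ with $t_j\ge t_n$ satisfies
\[
L-2\gamma R\,\psi\cdot(Z_T-z')\ge c(\xi_T-v_n)\quad\text{on the event }\{Z_{t_l}\in\mathcal B\text{ for all }l\ge j\}.
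\]
Let $e_j(z')^2$ be the probability of the complementary event. Let $\varphi_j(z')=\E(\xi_T-v_n)$, with $\varphi_{N+1}=0$. For $z'\in\mathcal B$, \eqref{W}, \eqref{dev} and the Cauchy--Schwarz inequality give
\[
c\varphi_j-Me_j\le W_j\le\wt W_j\le M(\E_j\varphi_{j+1}+e_j),
\]
with $M$ independent of $n$. Outside $\mathcal B$ we have $e_j=1$. So $\varphi_j\le M'(\E_j\varphi_{j+1}+e_j)$ everywhere, for some $M'\ge1$. Jensen's inequality gives $\E_je_{j+1}\le e_j$, and therefore $\varphi_j\le(N+1)(M')^{N+1}e_j$. At the initial point, the Gaussian maximal inequality gives $e_j(z_n)\le M\exp(-c'/\eps_n^2)$ for some $c'>0$. Since $N=o(\eps_n^{-2})$, we conclude that $\varphi_j(z_n)\to0$.

\step2{We prove (2).}
Near a transversal break-even point $(t,z)$, $y$ is the unique minimizer of $F$ on $[y,k_0]$. Also $K$ is the unique minimizer on the interval $I$ of Lemma~\ref{gap}. By the envelope theorem, $\ell=F(K)-F(y)$ is $C^1$ there, with $\ell(t,z)=0$ and $\nabla_z\ell(t,z)\ne0$. In particular $\ell$ takes positive values in every neighborhood.

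Choose an affine $\omega$ with $\omega(t)=z$ along which $\ell$ has negative derivative. Choose $c$ with $\lambda c>|\omega'|$, and then choose $O$ so that $\theta<\rho(c)$. For $t'$ slightly larger than $t$, we have $\ell<0$ near $(t',\omega(t'))$, so Lemma~\ref{gap}(b) applies there. Lemma~\ref{spread} finishes the proof.
\end{proof}

\section{Reinsurance Application and Structural Analysis}\label{app}
\subsection{Insurance Model Specification}
In the model of LLZ, the insurer places a share $u\in[0,1]$ of its business in a volatile line, whose drift falls with the level of reinsurance:
\[
\mu(t,y,u)=a_L-\kappa(y)u,\qquad\sigma(t,y,u)=\sigma_Hu,\qquad\kappa(y)=a_L-a_H+\alpha_2(y-m).
\]
We take $\nu=1$, $\psi=0$ and $p=p_0(t)+p_1(t)y+z$. Their model is the case $\eps=0$, $z=0$.

\begin{assumption}\label{A3}
The numbers $b,\alpha_2,\sigma_H,\kappa(0)$ are positive. The functions $p_0,p_1$ are $C^1$, and $p_0'(t)+yp_1'(t)\ge b\beta_t$ on $[0,T]\times[0,m]$.
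\end{assumption}

The last inequality is a version of Condition (4) in Theorem 5.1 of LLZ, and it holds in the example of their Remark 5.2. A direct calculation gives $\pi^*=\min\{1,\kappa(y)/(2\gamma\sigma_H^2\beta_t)\}$ and
\begin{gather*}
f=p-\beta_t-\alpha_2\int_t^T\beta_s\pi^*\dd s,\qquad
d=\beta_t+\alpha_2\int_t^T\beta_s\pi^*(1+\mathbf1_{\{\pi^*<1\}})\dd s,\\
f_y=p_1(t)-\frac{\alpha_2^2}{2\gamma\sigma_H^2}\int_t^T\mathbf1_{\{\pi^*<1\}}\dd s ,
\end{gather*}
where $\pi^*=\pi^*(s,y)$ in the integrals. Thus $f_t\ge\alpha_2\beta_t\pi^*$ is bounded away from zero, and $f_y$ is continuous and nondecreasing in $y$. So Assumption~\ref{A1} and (N1) hold. Assumption~\ref{A2} holds if $b\le\alpha_2\pi^*(T,0)$.

\subsection{Equilibrium Characterization}
\begin{theorem}\label{reins}
Let Assumption~\ref{A3} hold, and let $t<T$ and $y<m$.
\begin{enumerate}
\item[\textup{(1)}] Suppose that $p_1(t)>\alpha_2^2(T-t)/(2\gamma\sigma_H^2)$. Then for every $\lambda$ the equilibria jump from $(t,0,y)$ to the minimizer of $F$ on $[y,m]$.
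\item[\textup{(2)}] Suppose that $b\le\alpha_2\pi^*(T,0)$ and $\lambda=\infty$. Then the equilibria jump to $K$ from every nondegenerate state.
\item[\textup{(3)}] In addition to the hypotheses of \textup{(2)}, let $p_1=0$, $\kappa(m)<2\gamma\sigma_H^2e^{-bT}$ and $\alpha_2^2T\le4\gamma^2\sigma_H^2e^{-2bT}$. Then the equilibria jump from $(t,0,y)$ to $m$ if
\begin{equation}\label{last}
p_0(t)-\beta_t<\frac{\alpha_2(T-t)}{2\gamma\sigma_H^2}\,\kappa(m),
\end{equation}
and they jump to $y$ if the reverse strict inequality holds. By contrast, $F(m)<F(y)$ if and only if \eqref{last} holds with $\kappa(m)$ replaced by $\kappa((y+m)/2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In (1) we have $f_y>0$, so Theorem~\ref{stable} applies. Part (2) is Theorem~\ref{main}. In (3) we have $\pi^*<1$. Hence $f$ is affine and decreasing in the level, and \eqref{last} says that $f(m)<0$. Moreover,
\[
F(m)-F(v)=(m-v)f\Bigl(\frac{v+m}2\Bigr)=(m-v)f(m)+\frac{\alpha_2^2(T-t)}{4\gamma\sigma_H^2}(m-v)^2 .
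\]
Since $d\ge e^{-bT}$, the last term is at most $\gamma(D(m)-D(v))^2$. So $f(m)<0$ gives $K=m$ and $(t,0)\in\Omega$. If $f(m)>0$, then $f>0$ on $[0,m]$, and $K=y$ by \eqref{Kprop}.
\end{proof}

\begin{remark}
The inequality in (1) is part of Condition (2) in Theorem 5.1 of LLZ, and their free boundary is the zero of $f$. Part (1) therefore recovers their purchase rule as a limit of games.
\end{remark}
\begin{remark}
Take $\gamma=\sigma_H=\alpha_2=m=T=1$, $a_L-a_H=3/2$, $b=1/10$, $p_1=0$ and $p_0=\beta+3/10$. From $y=0$, full cover is profitable only when $T-t>3/5$. The limit equilibrium buys it whenever $T-t>2/5$, at a sure loss of up to $1/10$. The conclusion is unchanged if $z$ is replaced in the price by $\frac12\tanh z$, which keeps all prices positive. The loss is due to the coupling of the two controls. With $u$ fixed, $F$ is linear in the level, and Theorem~\ref{stable} gives the optimum whenever $f\neq0$.
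\end{remark}

\subsection{Model Reduction: Vanishing Volatility Without a Separate Factor}
The same effect occurs in a one-dimensional model of the class considered by LLZ. Let $\mathrm dX=\eps\dd B'-\mathrm d\xi$, with price $\bar p(t,X)$. Assume that $\bar p$ is bounded and $C^1$, with $\bar p_t\ge\delta$, $\bar p_x>0$ and $\bar p(t,-\infty)<1$ for all $t$. This is \eqref{sde} with a single regular action, $\mu=\sigma=b=0$, $\psi=1$ and $Z=X+\xi$. We have $f=\bar p(t,z-y)-1$ and $d=1$. Assumptions~\ref{A1} and \ref{A2} and condition (N1) hold, and $K=m$ on $\Omega$. So Theorem~\ref{main} applies, although the limiting problem has no risk at all. For example, if $\bar p_x\le2\gamma$, the whole capacity is bought as soon as $\bar p(t,x-(m-y))<1$.

In this model the excess purchase also occurs in continuous time, whenever continuous equilibria exist. We do not assert that they exist.

\begin{proposition}
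Suppose that for each $\eps_n$ this model has an equilibrium law in the sense of Definition 2.3 of LLZ, and that its mean $\E_{x,t,y}X_T$ is continuous in $x$ for $t<T$. Then $\xi_T\to m$ in probability whenever $(t,x+y)\in\Omega$.
\end{proposition}
\begin{proof}
Buying the whole capacity at once is an admissible perturbation, and its cost does not depend on the duration of the perturbation. Hence \eqref{lot} and \eqref{qgap} hold with $k=m$. Let $z=x+y$, and take $z^\circ$ as in the proof of Theorem~\ref{main}. The functions $q_n=m-\E\xi_T$ are continuous on $[z^\circ,z]$. By a finite covering, there is $q_0>0$ such that all their limits along convergent sequences lie in $\{0\}\cup[q_0,\infty)$. So $q_n$ omits the value $q_0/2$ for large $n$. By \eqref{lot}, $q_n(z^\circ)\to0$. Therefore $q_n<q_0/2$ on the whole segment, and $q_n(z)\to0$.
\end{proof}

\subsection{Indivisible Cover and the Critical Scaling}\label{indiv}
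Return to the general model, now with $\Yc_n=\{0,m\}$. Put
\[
\ell(t,z)=F(t,z,m)-F(t,z,0),\qquad\Delta(t)=D(t,m)-D(t,0),\qquad\vartheta=\ell/(\gamma\Delta^2).
\]

\begin{theorem}\label{front}
Let Assumption~\ref{A2} hold, with $\nu=1$, $f_z>0$ and $0<\lambda<\infty$. Suppose that $\ell(T,z_T)=0$ and $\ell(0,\bar z)>0$ for some $z_T,\bar z$. There is a unique decreasing $\zeta\in C[0,T]\cap C^1[0,T)$ such that
\begin{equation}\label{ode}
\ell(t,\zeta(t))=\gamma\Delta(t)^2\,\rho\bigl(|\zeta'(t)|/\lambda\bigr)\quad(t<T),\qquad\zeta(T)=z_T ,
\end{equation}
where $\rho$ is given by \eqref{rho}. For $t<T$, the equilibria jump from $(t,z,0)$ to $m$ if $z<\zeta(t)$, and to $0$ if $z>\zeta(t)$.
\end{theorem}
\begin{proof}
Appendix~\ref{appB} constructs $\zeta$ and shows that $0<\vartheta(t,\zeta(t))<1$ for $t<T$.

\step1{We compute the constant $\theta$ in Lemma~\ref{spread}.}
Fix $(t_0,z_0)$ with $t_0<T$ and $\vartheta(t_0,z_0)^+<\theta_1<1$. Let $O$ be an open neighborhood on which $\vartheta<\theta_1$ and $|t-t_0|<\eta$, where $t_0+\eta<T$. Let $P^n_j$ be the probability of a purchase by time $t_0+\eta$. It has the supermartingale property by ordering.

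Take a limit as in Step 2 of Lemma~\ref{gap}, with $k=m$. Now $A$ comes from the event that no purchase occurs by time $t_0+\eta$. Then \eqref{lot} holds by \eqref{dev}. If $Y=0$, then $Q=\Delta$ and $C=-\ell$. If $Y=m$, then $C=\delta S$ and $Q\le\Lambda S$. So $C+\gamma Q^2\ge(1-\theta_1)\gamma Q^2$ always. Off $A$ we have $Y=m$ and $S\le2\eta m$, so that $C\ge\gamma MQ^2$ with $M=\delta/(2\gamma\eta m\Lambda^2)$. Thus \eqref{lot} gives
\[
(1-\theta_1)\E[Q^2;A]+M\,\E[Q^2;A^c]\le q^2 .
\]
By the Cauchy--Schwarz inequality, either $q=0$ or $\Pb(A)/(1-\theta_1)+1/M\ge1$. If $q=0$, then $Y=m$ and $S=0$, and so $\Pb(A)=0$. Taking $\eta$ small, we see that the hypotheses of Lemma~\ref{spread} hold with $\theta$ arbitrarily close to $\vartheta(t_0,z_0)^+$. The full points are those from which the equilibria jump to $m$. By \eqref{lot}, they include the points where $\ell<0$.

\step2{We treat $z<\zeta(t)$.}
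Let $\omega=\zeta-\zeta(t)+z$. Then $\vartheta(s,\omega(s))^+<\rho(|\omega'(s)|/\lambda)$ for $s<T$. Also $\ell(t',\omega(t'))<0$ for some $t'\in(t,T)$. By Step 1 and compactness, Lemma~\ref{spread} applies to each of finitely many short chords of $\omega$ joining $t'$ to $t$. So the equilibria jump to $m$.

\step3{We treat $z>\zeta(t)$.}
Let $\omega=\zeta+\eta$, with $\eta>0$ and $\omega(t)<z$. We claim that for large $n$ no self buys at a state on or above the graph of $\omega$. This suffices, because $\omega$ is decreasing and $Z$ stays above it with probability tending to one.

If the claim fails along a subsequence, take the last date $t_n$ with such a purchase. We may assume that $t_n\to s$. Suppose this self waits. A later purchase then requires $\eps(B'_{t_j}-B'_{t_n})<\omega(t_j)-\omega(t_n)$ for some $t_j>t_n$. Since $\omega$ is strictly decreasing, lags bounded away from zero contribute vanishing probability. For short lags, \eqref{ode} gives $|\omega'|\ge\lambda c$ for any fixed $c$ with $\rho(c)>\vartheta(s,\zeta(s))$. So, along a further subsequence, the purchase probability tends to some $P\le\vartheta(s,\zeta(s))<1$.

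Buying now costs at least $\ell(t_n,\omega(t_n))$. A later purchase at $t_j$ costs at most $\ell(t_j,\omega(t_j))$. As the self prefers to buy, we obtain in the limit
\[
\ell(s,\omega(s))\le P\,\ell(s,\omega(s))+\gamma\Delta(s)^2P(1-P).
\]
This gives $P\ge\vartheta(s,\omega(s))>\vartheta(s,\zeta(s))$, a contradiction.
\end{proof}

\begin{remark}
By \eqref{ode}, the loss accepted at the free boundary is a fraction $\rho$ of $\gamma\Delta^2$, determined by the speed of the boundary. For divisible cover with $0<\lambda<\infty$, we have the bounds of Theorems~\ref{upper} and \ref{threshold}(2), but not the exact boundary.
\end{remark}

\appendix
\section{Proof of Proposition~\ref{red}}\label{appA}
We argue by backward induction. Suppose that the selves after $t_j$ act as stated, and that self $j$ chooses $v$ and $u(\cdot)$. Then both controls are functions of the path of $Z$, and
\[
X_T=\beta_{t_j}x+\int_{t_j}^T\beta_s\mu\dd s+\int_{t_j}^T\beta_s\sigma\dd B_s+\psi\cdot(Z_T-z)-\int_{[t_j,T]}\beta_s\dd\xi_s .
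\]
Given $Z$, the stochastic integral is centered Gaussian. The conditional mean of $X_T$ equals $\psi\cdot Z_T-R$ plus a constant. Hence
\[
\Var X_T=\E\int_{t_j}^T\beta_s^2\sigma^2\dd s+\Var(R-\psi\cdot Z_T).
\]
By the definitions of $F$ and $L$, it follows that
\begin{align*}
J={}&\beta_{t_j}x+\int_{t_j}^TH(s,y)\dd s+\gamma|\psi|^2\eps^2(T-t_j)+F(t_j,z,v)-F(t_j,z,y)+\wt W_j(z,v)\\
&+\int_{t_j}^{(t_j+h)\wedge T}\bigl[\beta_s\mu(s,v,u(s))+\gamma\beta_s^2\sigma^2(s,v,u(s))-H(s,v)\bigr]\dd s .
\end{align*}
The last integral is nonnegative, and it vanishes only if $u=\pi^*(\cdot,v)$ almost everywhere. The remaining minimization is over a finite set and does not involve $x$. This proves existence, uniqueness, the formula for the value and \eqref{dev}.

Finally, let $y\le y'$. If $\Xi_j(z,y)\ge y'$, then $\Xi_j(z,y')=\Xi_j(z,y)$. Otherwise $\Xi_j(z,y)<y'\le\Xi_j(z,y')$.\qed

\section{Solvability of the Boundary Equation}\label{appB}
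Extend $\rho^{-1}$ by zero on $[1,\infty)$, and consider $\zeta'=-\lambda\rho^{-1}(\vartheta(t,\zeta))$ on $\{\vartheta>0\}$. Since $\vartheta$ increases in $z$, the distance between two solutions does not increase backward in time. This gives uniqueness.

Solve the equation backward from $\zeta_i(T)=z_T+1/i$. For $z\ge\bar z$ we have $\vartheta(t,z)\ge\vartheta(0,\bar z)>0$, so the speed is bounded there. Hence the $\zeta_i$ stay in a fixed compact interval. On that interval $\vartheta$ is Lipschitz and $\vartheta_z\ge c>0$. So the derivative of $\vartheta(t,\zeta_i(t))$ in backward time is at least $c\lambda\rho^{-1}(\vartheta)-M$ almost everywhere. This exceeds $1$ whenever $\vartheta\le\theta_0$, for some $\theta_0>0$. Therefore the solutions exist on $[0,T]$ and satisfy $\vartheta(t,\zeta_i(t))\ge\min\{\theta_0,T-t\}$. They form a uniform Cauchy sequence, and the limit $\zeta$ solves the equation on $[0,T)$ with $\zeta(T)=z_T$.

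If $\vartheta(t,\zeta(t))$ reached $1$, there would be a last such time $t_0<T$, and $\zeta'(t_0)=0$. Since $\ell_t\ge\delta m$ and $\Delta$ is nonincreasing, $\vartheta(t,\zeta(t))$ would exceed $1$ just after $t_0$. It tends to $0$ at $T$, so it would equal $1$ again later, a contradiction. Thus $0<\vartheta(t,\zeta(t))<1$ and $\zeta'(t)<0$ for $t<T$, and \eqref{ode} holds.\qed
\end{document}
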